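# The price of overlap weighting for treatment effect estimation over time

Claude

*Autonomous unpublished manuscript*

## Abstract

Overlap weights stabilize the estimation of heterogeneous treatment effects. However, the weights depend on the unknown distribution, and correcting for their estimation adds variance of its own. For a single treatment, this costs a constant factor. We determine the cost for treatment sequences. Let $B$ bound the variation of the cumulative propensity score among patients with the same baseline history, and let $\Delta$ bound the misspecification of the second-stage model. Over all smooth rules for choosing weights, the smallest worst-case variance inflation relative to known inverse-variance weights is of order $1+(\Delta B)^{2/3}$, uniformly in the horizon. We attain it with an explicit Neyman-orthogonal meta-learner, whereas the existing overlap-weighted learner pays at least order $B$. On finite sample spaces, we also obtain the finite-sample minimax rate. Without a bound on $B$, the best achievable error for an overlap-weighted average effect is of order $n^{-1/4}$ once there are two treatment times.

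## 1 Introduction

Estimating heterogeneous treatment effects (HTEs) over time is difficult because few patients follow any given treatment sequence. Weighted meta-learners respond by concentrating the second-stage regression on histories with good overlap. Frauen et al. (2025) use inverse-variance weights (**IVW**), but their loss is not Neyman-orthogonal in the weights. The **WO**-learner of Hess et al. (2026) uses other weights and restores orthogonality through a random weight $\rho$.

This raises a question: *how much of the benefit of inverse-variance weighting can an orthogonal learner retain?* In the static setting, the R-learner retains all of it up to a constant. We show that this is impossible over time.

The reason is a post-baseline subgroup of size $s$ that completes the treatment sequence with probability $s$. It adds only $O(1)$ to the variance. Lowering its completion probability to $1/B$ raises the variance to about $sB$, yet changes only a fraction $s^2$ of the trajectories. Weights that ignore this change pay $sB$. Weights that react to it are hard to estimate and pay $\Delta^2/s^2$. The two costs balance at $(\Delta B)^{2/3}$.

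Our **contributions** are as follows. **(1)** We construct a *ridge-weighted orthogonal* (**RWO**) learner with variance inflation $O(1+(\Delta B)^{2/3})$. **(2)** We prove a matching lower bound, together with a finite-sample version that covers all weights and all estimators. **(3)** We show that existing weights are polynomially worse, as is every stratum-wise rule with a convex orthogonal loss.

## 2 Related work

① **Static weighting:** Variance-optimal weights go back to Crump et al. (2006); see also Li et al. (2018). The R-learner (Nie & Wager, 2021) is their orthogonal implementation, and we use the general template for weighted orthogonal losses of Morzywołek et al. (2023). The usual optimality criterion omits the contribution of the estimated weights (Hines et al., 2023). For long-term effects, Ma et al. (2026) derive optimal weights but set them aside because they break the orthogonality of their loss.

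② **Weighted meta-learners over time:** The closest works are Frauen et al. (2025) and Hess et al. (2026). The latter prove an overlap-free variance bound for one treatment time and state that it extends to longer horizons. Section 5 gives a counterexample to that extension.

③ **Post-baseline positivity:** Baseline trimming is known to be vulnerable to later positivity violations, which motivates the alternative estimands of McClean & Díaz (2025). Under censoring, overlap weights can have infinite variance (Tenkorang et al., 2026). Khan & Tamer (2010) establish slow rates for a *fixed* estimand. Our lower bounds let the analyst choose the weights, and hence the estimand.

**Research gap:** We know of no earlier lower bound over all baseline weights for treatment sequences, and of no learner that attains one.

## 3 Problem formulation

**Setup:** We observe $n$ i.i.d. copies of $Z=(X_0,A_0,\dots,X_\tau,A_\tau,Y)\sim P$, with binary treatments and $Y\in[0,1]$. Let $H_k=(X_0,A_0,\dots,X_k)$ and $H_{\tau+1}=Z$. The baseline history $H=X_0$ contains everything known at prediction time. Fix treatment sequences $a,b$ with $a_0\ne b_0$. For $c\in\{a,b\}$, let
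$$
\pi_k^c=P(A_k=c_k\mid H_k),\qquad \Pi_k^c=\prod_{j\le k}\pi_j^c,\qquad \alpha_k^c=\frac{\mathbb 1\{A_{0:k}=c_{0:k}\}}{\Pi_k^c},
$$
with $\Pi^c=\Pi^c_\tau$ and $\alpha^c_{-1}=1$. Let $P^c$ be the G-computation law, in which treatments are set to $c$. We write $E_H$ and $E_H^c$ for expectations given $H$ under $P$ and $P^c$.

**Identifiability:** We always assume positivity: $\Pi^c>0$, $P^c$-almost surely. Under consistency and sequential ignorability, the conditional average treatment effect (CATE) is $\mu(H)=E_H^a[Y]-E_H^b[Y]$.

**Standard nuisance functions:** For a variable $U=U(Z)$, let $U_k=E^c[U\mid H_k]$ be its sequential regressions, and put
$$
S^c(U)=\sum_{k=0}^{\tau}\alpha_k^c(U_{k+1}-U_k),\qquad T^c(U)=\sum_{k=0}^{\tau}(\alpha_k^c-\alpha_{k-1}^c)U_k .
$$
The doubly robust (**DR**) pseudo-outcome is $\gamma=\mu+S^a(Y)-S^b(Y)$ (Bang & Robins, 2005). By Lemma A.1,
$$
\operatorname{Var}(\gamma\mid H)\le V/4,\qquad V(H)=\sum_c E_H^c[1/\Pi^c].
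$$
Equality holds when $Y$ is an independent fair coin. We therefore take $1/V$ as the inverse-variance weight, and call $I(P)=E[1/V]$ the *information*.

**Overlap:** Let $\mathcal P(B)$ contain the laws for which
$$
m_c(H)\le\Pi^c\le B\,m_c(H)\quad P^c\text{-almost surely}
$$
for some positive functions $m_a,m_b$. The class $\mathcal P(\infty)$ requires only positivity. Baseline overlap is unrestricted. If $\pi_k^c\ge\epsilon$ for all $k\ge1$, we can take $B=\epsilon^{-\tau}$. If $\tau=0$, we can take $B=1$.

**Estimation task:** A *weight rule* is any map $P\mapsto w_P(\cdot)\ge0$ with $E[w_P(H)]=1$. It defines the oracle risk $E[w_P(\mu-g)^2]$. A model-agnostic learner fixes this rule before the second-stage model is chosen.

For lower bounds, it suffices to consider the models $\{g+\theta:\theta\in\mathbb R\}$, where $g(H)\in[-1,1]$ is given. The oracle minimizer is
$$
\theta_w(P;g)=E[w_P(H)\{\mu(H)-g(H)\}].
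$$
For $g=0$, this is the weighted average treatment effect. We estimate it over
$$
\mathcal M_g=\{P\in\mathcal P(B):\ I(P)\ge I,\ \operatorname{osc}(\mu-g)\le\Delta\},
$$
where $\operatorname{osc}$ is the essential supremum minus the essential infimum. Throughout, $B\ge1$, $0<\Delta\le1$ and $0<I\le1/16$, and $c_0,C>0$ denote absolute constants.

If $1/V$ were a known function, the estimating function $(\gamma-g-\theta)/V$ would give asymptotic variance at most $1/(2I)$, whatever $B$ is. Our benchmark is thus $1/I$.

## 4 Ridge-weighted orthogonal meta-learner

### 4.1 Weighted population risk

We start from the identity $1/V=\max_v(2v-v^2V)$ and regularize the inverse propensities inside it. Adding a constant to a propensity is a familiar device (Neu, 2015). Here, the added term scales with $v$ and enters only the weights, so $\gamma$ remains unbiased.

**Definition 4.1 (Ridge weights).** For $0<\lambda\le1/4$, let
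$$
\omega(H)=\max_{v\ge0}J(v),\qquad J(v)=2v-\sum_cE_H^c\Big[\frac{v^2}{\Pi^c+\lambda v}\Big].
$$
With $v=v(H)$ the unique maximizer, define
$$
q^c=\frac{v^2}{\Pi^c+\lambda v},\qquad d^c=\frac{v^2\,\Pi^c}{(\Pi^c+\lambda v)^2},\qquad \rho=\omega+\sum_c\{T^c(d^c)-S^c(q^c)\}.
$$
The **RWO** rule is $w=\omega/E[\omega]$. Its loss and score are
$$
\ell(g)=\rho g^2-2\{\rho\mu+\omega(\gamma-\mu)\}g,\qquad \psi(g)=\rho(\mu-g)+\omega(\gamma-\mu).
$$

The nuisance functions are the propensities, $v$, and the sequential regressions of $Y$, $q^c$ and $d^c$. The weight is computed as $\omega=2v-\sum_cq_0^c$. Any backbone can be used to fit $v$, by minimizing the convex loss $\sum_c\alpha_\tau^cv^2/(\Pi^c+\lambda v)-2v$.

**Theorem 4.2 (Orthogonality and variance).** *Let $P\in\mathcal P(B)$ with $B<\infty$, on arbitrary covariate spaces.*

1. *We have $E_H[\ell(g)]=\omega(\mu-g)^2-\omega\mu^2$, with $\omega>0$ and $\omega\ge1/V$.*
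2. *For every $g$, the derivative of $E_H[\psi(g)]$ in any bounded nuisance direction is zero.*
3. *Let $\lambda=\frac14(\Delta^2/B)^{1/3}$. If $|\mu-g|\le\Delta$, then*
$$
E_H[\psi(g)^2]\le\Lambda\,\omega,\qquad \Lambda=1+161(\Delta B)^{2/3}.
$$

*Consequently, consider a linear second stage with bounded, linearly independent features $\chi(H)$, whose oracle fit is uniformly within $\Delta$ of $\mu$. Its sandwich covariance is at most $\Lambda\,E[\chi\chi^\top/V]^{-1}$.*

*Proof.* See Supplement A.2. ∎

• **Remark 1:** For $\tau=0$ and $\lambda=0$, the formulas give $\omega=\pi(1-\pi)$ and $\rho=(A_0-\pi)^2$, where $\pi=P(A_0=1\mid H)$. This is the R-learner.

### 4.2 Optimality

From now on, each $X_k$ takes finitely many values (at least two), and $Y$ takes finitely many values including $0$ and $1$. Let $K$ be the size of the sample space. The lower bounds carry over to larger spaces.

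Call a rule *smooth* if it is continuously differentiable on each set of laws with a common support. Let $\Sigma_w(P;g)$ be the variance of the influence function of $\theta_w(P;g)$. This is the nonparametric efficiency bound, and hence the variance of the normalized orthogonal score.

**Theorem 4.3 (Two-thirds law).** *For $\tau\ge1$ and $B<\infty$,*
$$
c_0\,\frac{1+(\Delta B)^{2/3}}{I}\ \le\ \inf_{w\text{ smooth}}\ \sup_g\ \sup_{P\in\mathcal M_g}\Sigma_w(P;g)\ \le\ C\,\frac{1+(\Delta B)^{2/3}}{I}.
$$
*The constants depend on neither $\tau$ nor $K$. The **RWO** rule attains the upper bound.*

The next theorem allows biased estimators. It also allows rules that are discontinuous, depend on outcomes, or depend on $n$.

**Theorem 4.4 (Minimax risk).** *Let $\tau\ge1$, $B\in[1,\infty]$, $N=nI\ge1$, and*
$$
\kappa=\min\{(\Delta B)^{2/3},\ \Delta\sqrt N\}.
$$
*Then*
$$
c_0\,\frac{1+\kappa}{N}\ \le\ \inf_w\ \sup_g\ \inf_{\hat\theta}\ \sup_{P\in\mathcal M_g}E\big[\{\hat\theta-\theta_w(P;g)\}^2\big]\ \le\ CK\,\frac{1+\kappa}{N}.
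$$
*The **RWO** rule with $\lambda=\Delta/(4\sqrt\kappa)$ attains the upper bound.*

*The lower bounds of both theorems remain valid under the restriction $\pi_k^c\ge B^{-1/\tau}$ for $k\ge1$. For rules that depend only on the law of $(H_\tau,A_\tau)$, they hold with $g=0$ alone.*

*Proof.* Both theorems are proved in Supplement A.2. ∎

We call rules of the last kind *outcome-blind*. They include **DR**, **IVW**, **WO**, **RWO**, and propensity-based trimming.

**Corollary 4.5 (Fourth-root rate).** *Fix the sample space, with $\tau\ge1$, and assume only positivity and $I(P)\ge1/16$. The minimax root mean squared error for a weighted average treatment effect, optimized over outcome-blind rules, is of order $n^{-1/4}$.*

*Proof.* Apply Theorem 4.4 with $B=\infty$, $\Delta=1$ and $g=0$. Without a restriction on $\mu$ we have $\operatorname{osc}(\mu)\le2$, which changes only the constant in the bound (7) below. ∎

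• **Remark 2:** The upper bound also holds for $\tau=0$, where $B=1$ gives the rate $n^{-1/2}$. For $\tau\ge1$ with per-step overlap $\epsilon$ and fixed $\Delta$, the optimal variance inflation is of order $\epsilon^{-2\tau/3}$.

• **Remark 3:** For $\tau\ge2$, the lower bound of Theorem 4.4 over $\mathcal M_g$ holds even if the estimator is given the true propensity scores (Supplement A.2).

## 5 Comparison with existing meta-learners

A smooth rule is *stratum-wise* if $w_P(h)$ is proportional to $W(P_h)$, where $P_h$ is the law of the post-baseline variables given $H=h$ and $W$ is a fixed functional. Its orthogonal loss has the form in Definition 4.1, with $\rho$ the uncentered influence function of $W$. That loss is convex in the prediction for every observation exactly when $\rho\ge0$.

**Proposition 5.1.** *Let $\tau\ge1$, $2\le B<\infty$ and $I=1/16$. The worst case of $\Sigma_w$ over $g$ and $\mathcal M_g$ satisfies:*

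| Rule | Worst-case variance |
|---|---|
| **DR**, **WO** | $\ge c_0B$ |
| Any stratum-wise rule with $\rho\ge0$ | $\ge c_0B$ |
| **IVW** ($w\propto1/V$), orthogonalized | $\ge c_0\Delta^2B^2$ |
| **RWO** | $\le C\{1+(\Delta B)^{2/3}\}$ |

*Proof.* Let $H$ be uniform on $\{1,2\}$, let $A_0$ and $Y$ be independent fair coins, and let $X_1\sim\mathrm{Ber}(s_H)$. Later covariates are constant. Patients with $A_0=a_0$ and $X_1=1$ complete $a$ with probability $1/B$. All others complete the sequence they began. Then $\mu=0$ and $V=4+2s_H(B-1)$. Set $s_2=1/B$, so that $I(P)\ge1/12$.

For the first two rows, take $s_1=1/2$ and $g=0$. The influence function is $w\gamma$, so $\Sigma_w=E[w^2V]/4\ge w(1)^2B/8$. The **DR** weight is constant. The unnormalized **WO** weight $\prod_cP(A_{0:\tau}=c\mid H)$ lies in $[1/64,1]$. This gives the first row. It also shows that the **WO** weight times $\operatorname{Var}(\gamma\mid H)$ is unbounded in $B$.

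Within a stratum, the law is a mixture $(1-s)Q_0+sQ_1$. If $\rho\ge0$, then
$$
dW/ds=E_{Q_1}[\rho]-E_{Q_0}[\rho]\ge-W/(1-s).
$$
Hence $W/(1-s)$ is nondecreasing, and $w(1)\ge2/3$. This gives the second row.

For the third row, take $s_1=1/B$ and $g=\pm\Delta/2$ on the two strata. Lemma A.3 applies with $\lambda=0$ and $v=1/V\in[1/6,1/4]$. Since $\rho$ and $\gamma$ are uncorrelated given $H$, we have $\Sigma_w\ge4\Delta^2E[\rho^2]$. On $\{A_0=a_0,X_1=1\}$, which has probability $1/(2B)$, $\rho$ equals $4v^2B^2\,\mathbb 1\{A_{0:\tau}=a\}$ plus a constant. Thus $E[\rho^2]\ge8v^4B(B-1)$. The last row is Theorem 4.3. ∎

**Limitations:** The lower bounds concern targets defined by the population law. They do not apply if the weights are frozen on a training split and a random target is accepted. The price is bounded when $\Delta\le1/B$, so it is a consequence of misspecification, as arises when a CATE is summarized by an average or a linear fit. The finite-sample upper bound uses a minimum-distance estimator, and we do not claim that its factor $K$ is sharp. Tuning $\lambda$ uses the model bounds. We report no experiments.

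**Conclusion:** Over time, overlap weights cannot track the variance closely and also be easy to estimate. Ridge weights achieve the best compromise up to constants.

## References

- Bang, H. and Robins, J. M. (2005). Doubly robust estimation in missing data and causal inference models. *Biometrics* 61.
- Crump, R. K., Hotz, V. J., Imbens, G. W. and Mitnik, O. A. (2006). Moving the goalposts. NBER Technical Working Paper 330.
- Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. *Annals of Statistics* 19.
- Frauen, D., Hess, K. and Feuerriegel, S. (2025). Model-agnostic meta-learners for estimating heterogeneous treatment effects over time. *ICLR*.
- Hess, K., Frauen, D., van der Schaar, M. and Feuerriegel, S. (2026). Overlap-weighted orthogonal meta-learner for treatment effect estimation over time. *ICLR*; arXiv:2510.19643.
- Hines, O., Diaz-Ordaz, K. and Vansteelandt, S. (2023). Optimally weighted average derivative effects. arXiv:2308.05456.
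- Khan, S. and Tamer, E. (2010). Irregular identification, support conditions, and inverse weight estimation. *Econometrica* 78.
- Li, F., Morgan, K. L. and Zaslavsky, A. M. (2018). Balancing covariates via propensity score weighting. *JASA* 113.
- Ma, H., Frauen, D., Melnychuk, V. and Feuerriegel, S. (2026). Orthogonal learner for estimating heterogeneous long-term treatment effects. arXiv:2604.00915.
- McClean, A. and Díaz, I. (2025). Propensity score weighting across counterfactual worlds. arXiv:2507.10774.
- Morzywołek, P., Decruyenaere, J. and Vansteelandt, S. (2023). On weighted orthogonal learners for heterogeneous treatment effects. arXiv:2303.12687.
- Neu, G. (2015). Explore no more: Improved high-probability regret bounds for non-stochastic bandits. *NeurIPS*.
- Nie, X. and Wager, S. (2021). Quasi-oracle estimation of heterogeneous treatment effects. *Biometrika* 108.
- Tenkorang, N., Duah, E. and Nyarko, B. (2026). Limited follow up overlap in causal survival analysis. arXiv:2611.19743.

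## A Proofs

We write $D(P,Q)=\|\sqrt P-\sqrt Q\|_2$ for the Hellinger distance. We repeatedly use $E_H[\alpha_k^cU]=E_H^c[U]$ for functions $U$ of $H_{k+1}$.

### A.1 Lemmas

**Lemma A.1 (Variance).** *Let $E_H^c[U^2/\Pi^c]$ and $E_H^c[U'^2/\Pi^c]$ be finite. Given $H$, the variables $S^c(U)$ and $T^c(U')$ are centered and uncorrelated, and*
$$
E_H[S^c(U)^2]+E_H[T^c(U)^2]\le E_H^c[U^2/\Pi^c].
$$
*In particular, $\operatorname{Var}(\gamma\mid H)\le V/4$.*

*Proof.* The $k$th term of $T^c$ is a function of $(H_k,A_k)$ with mean zero given $H_k$. The $k$th term of $S^c$ is a function of $H_{k+1}$ with mean zero given $(H_k,A_k)$. These are martingale differences at distinct steps. The sums telescope to
$$
S^c(U)+T^c(U)=\alpha_\tau^cU-U_0. \tag{1}
$$
The variance of the right side is at most $E_H[(\alpha_\tau^cU)^2]=E_H^c[U^2/\Pi^c]$. For the last claim, use $S^c(Y)=S^c(Y-\frac12)$ and $S^a(Y)S^b(Y)=0$. ∎

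**Lemma A.2 (Weights).** *The maximizer $v$ is unique, and $1/V\le\omega\le v\le4$ with $\omega>0$. With $f^c=\lambda v/(\Pi^c+\lambda v)$,*
$$
\sum_cE_H^c[f^c]\le2\lambda,\qquad \operatorname{Var}(\rho\mid H)\le\frac{4\omega}{\lambda^2},\qquad \omega V\le2+8\lambda B .
$$

*Proof.* The derivative $J'(v)=2-\lambda^{-1}\sum_cE_H^c[f^c(2-f^c)]$ decreases strictly from $2$ to $2-2/\lambda<0$. So $v>0$ is the unique solution of
$$
\sum_cE_H^c[f^c(2-f^c)]=2\lambda. \tag{2}
$$
Since $f\le f(2-f)$, this gives $\sum_cE_H^c[f^c]\le2\lambda$. Substituting (2) into $J$ yields
$$
\omega=\frac v\lambda\sum_cE_H^c[f^c(1-f^c)]=\sum_cE_H^c[d^c]>0. \tag{3}
$$
As $2f(1-f)\le f(2-f)$, we obtain $\omega\le v$. Also $J(x)\ge2x-x^2V$, so $\omega\ge1/V$.

If $\Pi^c\le M(H)$, then $\lambda v/(M+\lambda v)\le2\lambda$, so $v\le4M$. Taking $M=1$ gives $v\le4$. Taking $M=Bm_c$ gives $v/\Pi^c\le4B$, and hence
$$
\omega V\le vV=\frac1\lambda\sum_cE_H^c\Big[f^c\Big(1+\frac{\lambda v}{\Pi^c}\Big)\Big]\le2(1+4\lambda B).
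$$

Finally, $S^c(q^c)=S^c(q^c-v/\lambda)$, and
$$
\frac{(q^c-v/\lambda)^2}{\Pi^c}=\frac{d^c}{\lambda^2},\qquad \frac{(d^c)^2}{\Pi^c}\le\frac{d^c}{\lambda^2}.
$$
By Lemma A.1, $T^c(d^c)-S^c(q^c)$ has conditional variance at most $2\lambda^{-2}E_H^c[d^c]$. Apply $(x+y)^2\le2x^2+2y^2$ to the two sequences and use (3). ∎

**Lemma A.3 (Influence functions).** *Work on a finite space, conditionally on $H$. If $\phi(p,y)$ is continuously differentiable in $p>0$, then $E_H^c[\phi(\Pi^c,Y)]$ has influence function $S^c(\phi)+T^c(\Pi^c\partial_p\phi)$. In particular, $\mu$ and $\omega$ have influence functions $\gamma-\mu$ and $\rho-\omega$.*

*Proof.* Split the score of a path as $\sigma=\sigma_A+\sigma_X$, where $\sigma_A$ is the sum of the scores of the treatment kernels. On $\{A_{0:\tau}=c\}$, the derivative of $\Pi^c$ is $\Pi^c\sigma_A$. The derivative of $E_H[\alpha_\tau^c\phi]$ is therefore
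$$
E_H[\alpha_\tau^c\phi\,\sigma_X]+E_H[\alpha_\tau^c\Pi^c\partial_p\phi\,\sigma_A].
$$
Apply (1), noting that $T^c$ is orthogonal to $\sigma_X$ and $S^c$ is orthogonal to $\sigma_A$. For $\omega$, the maximizer is continuously differentiable because $J''<0$, and its derivative does not contribute because $J'(v)=0$. ∎

**Lemma A.4 (Continuity).** *Let $P,Q$ be two laws within one stratum of a finite space, both satisfying positivity. Put $F_u^c=E^c[u/(\Pi^c+u)]$. For every $u>0$,*
$$
|\sqrt{\omega_P}-\sqrt{\omega_Q}|\le\frac{4D(P,Q)}{\lambda},\qquad |\mu_P-\mu_Q|\le4\sum_cF_u^c(P)+\frac{80D(P,Q)^2}{u}.
$$

*Proof.* Join $\sqrt P$ and $\sqrt Q$ by a unit-speed great-circle arc, of length $L\le2D(P,Q)$. On the open arc, the support is constant, positivity holds, and the score has variance $4$. The derivative of a functional is thus at most twice the standard deviation of its influence function.

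All functionals used below are continuous at the endpoints. Indeed, on each trajectory that follows $c$ and has positive endpoint probability, both $\Pi^c$ and the G-computation probability converge. The limiting probabilities sum to one, so the remaining mass vanishes. The integrands are bounded, uniformly over $v\in[0,4]$ in the case of $J$.

Lemmas A.2 and A.3 give $|(\sqrt\omega)'|\le2/\lambda$, which proves the first claim.

For the second, fix $c$, write $F=F_u^c$, and put $G=E^c[Y\Pi^c/(\Pi^c+u)]$. Then $0\le E^c[Y]-G\le F$. The function $\phi=yp/(p+u)$ satisfies $0\le p\,\partial_p\phi\le\phi$ and $\phi^2/p\le1/(p+u)$. By Lemmas A.1 and A.3, the influence function of $G$ has variance at most $2F/u$. Taking $y=1$ gives the same bound for $F$.

Hence $|(\sqrt F)'|\le\sqrt{2/u}$, so $F\le\bar F:=2F(P)+4L^2/u$ on the arc. It follows that
$$
|G(P)-G(Q)|\le2L\sqrt{2\bar F/u}\le\bar F+2L^2/u .
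$$
So $E^c[Y]$ changes by at most $2\bar F+2L^2/u=4F(P)+10L^2/u$. Sum over $c$. ∎

### A.2 Theorems

#### Proof of Theorem 4.2

Part 1 follows from $E_H[\rho]=\omega$, $E_H[\gamma]=\mu$ and Lemma A.2.

For part 2, let a dot denote the derivative in a nuisance direction, with $P$ fixed. Given $H$, the relevant propensities are bounded away from zero, so we may differentiate under $E_H$. We have $\dot\alpha_k^c=\alpha_k^ce_k$, where $e_k=-\dot\Pi_k^c/\Pi_k^c$ is a function of $H_k$ and $e_{-1}=0$. Since $(U_k)$ is a $P^c$-martingale,
$$
E_H[\dot S^c(U)]=E_H^c[\dot U]-\dot U_0,\qquad E_H[\dot T^c(U)]=\sum_kE_H^c[(e_k-e_{k-1})U_k]=E_H^c[e_\tau U].
$$
Taking $U=Y$ gives $E_H[\dot\gamma]=0$. Next, $\dot q^c=\dot v\,\partial_vq^c+e_\tau d^c$ and $\dot\omega=2\dot v-\sum_c\dot q_0^c$. Therefore
$$
E_H[\dot\rho]=2\dot v+\sum_cE_H^c[e_\tau d^c-\dot q^c]=\dot v\,J'(v)=0 .
$$
The product rule now gives $E_H[\dot\psi]=\omega\dot\mu-\omega\dot\mu=0$.

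For part 3, Lemma A.2 gives $E_H[\rho^2]\le5\omega/\lambda^2$. Hence
$$
E_H[\psi^2]\le2\Delta^2E_H[\rho^2]+\omega^2V/2\le(10\Delta^2/\lambda^2+1+4\lambda B)\,\omega=\Lambda\omega .
$$
With $M=E[\omega\chi\chi^\top]$, the sandwich covariance satisfies
$$
M^{-1}E[\psi^2\chi\chi^\top]M^{-1}\preceq\Lambda M^{-1}\preceq\Lambda E[\chi\chi^\top/V]^{-1}.\qquad∎
$$

#### Lower bounds in Theorems 4.3 and 4.4

If $B=\infty$, replace it by a finite value that leaves $\kappa$ unchanged. Fix a rule $w$. Let $H$ be uniform on $\{1,2\}$, and put $g_0=0$ and $g_1=-\frac\Delta2\mathbb 1\{H=1\}$. The two strata receive the shares $\beta(P)=w_P(1)/2$ and $1-\beta(P)$ of the weight, and
$$
\theta_w(P;g_1)-\theta_w(P;g_0)=\Delta\beta(P)/2. \tag{4}
$$

*Step 1: A path inequality.* Suppose that for each $g\in\{g_0,g_1\}$ some estimator has risk at most $R$ on $\mathcal M_g$. We use Le Cam's two-point argument. If $P,Q\in\mathcal M_g$ and $D(P,Q)\le1/(2\sqrt n)$, then $\mathrm{TV}(P^n,Q^n)\le1/2$. Integrating the two squared errors against $\min(P^n,Q^n)$ gives $2R\ge\{\theta_w(P;g)-\theta_w(Q;g)\}^2/4$. By subdivision, the endpoints of a path in $\mathcal M_g$ of Hellinger length $L$ satisfy
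$$
|\theta_w(P;g)-\theta_w(Q;g)|\le3\sqrt R\,\lceil2L\sqrt n\,\rceil. \tag{5}
$$
We show that (5) forces $R\ge c_0(1+\kappa)/N$.

*Step 2: The family.* Let $P(A_0=a_0\mid H)=p:=8I\le1/2$. Patients with $A_0=b_0$ complete $b$ and have $Y=0$. Patients with $A_0=a_0$ draw $X_1\sim\mathrm{Ber}(s)$. If $X_1=0$, they complete $a$ and have $Y\sim\mathrm{Ber}(1/2)$.

If $X_1=1$, they draw independent latent variables $\zeta\sim\mathrm{Unif}(0,1)$ and $\xi\sim\mathrm{Ber}(\sin^2t_H)$, where $t_H\in[0,\pi/4]$. If $\zeta\le s$ and $\xi=1$, they complete $a$. Otherwise, they follow $a$ through time $k$ if and only if $\zeta\le\epsilon^k$, where $\epsilon=B^{-1/\tau}$. Completers have $Y\sim\mathrm{Ber}(1/2+z_H)$ with $z_H\in[0,1/4]$. All unspecified variables are constant.

Given $X_1=1$, the probability of following $a$ through time $k$ is
$$
r_k=\sin^2t_H\,\max(s,\epsilon^k)+\cos^2t_H\,\epsilon^k\ \ge\ \epsilon\,r_{k-1}.
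$$
So all propensities along $a$ and $b$ after baseline are at least $\epsilon$, and the law lies in $\mathcal P(B)$. Moreover,
$$
\mu(h)=\tfrac12+sz_h,\qquad V(h)=\frac{1-s+s/r_\tau}{p}+\frac1{1-p}.
$$
If $t_h=\pi/4$, then $r_\tau\ge s/2$ and $V(h)\le4/p$. Thus $I(P)\ge I$ whenever $t_1$ or $t_2$ equals $\pi/4$.

The variable $\xi$ affects stratum $h$ only on an event of probability $ps^2/2$. At $t_h=0$, the parameter $z_h$ acts only on an event of probability $ps/(2B)$. The families $\mathrm{Ber}(\sin^2t)$ and $\mathrm{Ber}(\frac12+z)$ have Hellinger speeds at most $1$ and $3/2$. By data processing, the speeds of our family are at most
$$
2s\sqrt I\ \text{ in }t_h,\qquad 3\sqrt{Is/B}\ \text{ in }z_h\text{ at }t_h=0. \tag{6}
$$

*Step 3: The term $1/N$.* Take $s=0$, and raise the mean outcome under $a$ in both strata by $z=1/(10\sqrt N)$. This path has length at most $\frac32z\sqrt p\le1/(2\sqrt n)$, and it changes $\theta_w(\cdot;g_0)$ by $z$. By (5), $R\ge1/(900N)$.

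*Step 4: The term $\kappa/N$.* We may assume $\kappa\ge1$. Put $s=\Delta/\sqrt\kappa\le\Delta$. The definition of $\kappa$ gives
$$
s\ge\sqrt{\kappa/N},\qquad sB\ge\kappa .
$$
Since $s\le\Delta$, the oscillation constraint holds for both $g_0$ and $g_1$.

Let $P_1$ and $P_2$ have $z_1=z_2=0$, with $(t_1,t_2)=(0,\pi/4)$ and $(\pi/4,0)$, respectively. Join them through $(\pi/4,\pi/4)$, changing one coordinate at a time. This path stays in the model and has length at most $\pi s\sqrt I$.

• *The weights react: $|\beta(P_1)-\beta(P_2)|\ge1/3$.* Along the path, $\theta_w(\cdot;g_1)=\frac12+\Delta\beta/2$. Since $s\sqrt N\ge1$, (5) gives $\Delta/6\le24s\sqrt{RN}$. Hence $\sqrt R\ge\sqrt{\kappa/N}/144$.

• *The weights do not react: $|\beta(P_1)-\beta(P_2)|<1/3$.* Then $\beta(P_1)\ge1/3$ or $1-\beta(P_2)\ge1/3$. Assume the former. The latter is handled in the same way in stratum 2. Obtain $Q$ from $P_1$ by raising $z_1$ to
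$$
z=\tfrac16\min\{1,\sqrt{B/(sN)}\}.
$$
By (6), this path has length at most $1/(2\sqrt n)$. Also $sz\ge\sqrt{\kappa/N}/6$. If $\beta(Q)\ge1/6$, then $\theta_w(\cdot;g_0)$ changes by $sz\beta(Q)$, so $\sqrt R\ge\sqrt{\kappa/N}/108$. Otherwise, $\beta$ changes by at least $1/6$. Then (4) and (5) give $\Delta/12\le6\sqrt R$, and $\Delta\ge\sqrt{\kappa/N}$.

This proves the lower bound of Theorem 4.4.

*Step 5: Smooth rules.* Suppose $\Sigma_w\le\Sigma$ on the models. Each path above is piecewise smooth with constant support. By Cauchy–Schwarz, $\theta_w$ changes along it by at most $2L\sqrt\Sigma$. So (5) holds on these paths with $R=\Sigma/n$, for every $n$. Letting $n\to\infty$ proves the lower bound of Theorem 4.3.

*Step 6: Outcome-blind rules.* In the first case of Step 4, add $\Delta/2$ to the mean outcome of all completers of $a$ in stratum 1, instead of using $g_1$. This changes neither $\beta$ nor the bound on the path length. In the second case, $\beta(Q)=\beta(P_1)$, so $g_1$ is not needed.

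*Step 7: Known propensities (Remark 3).* For $\tau\ge2$, modify the subgroup $X_1=1$ in Step 4. Set $\pi_1^a=s$, and reveal $X_2=\xi$ only if $A_1=a_1$. Set $\pi_2^a=1$ if $\xi=1$ and $\pi_2^a=1/(sB)$ otherwise, with later propensities equal to one. Replace $\pi/4$ by $\pi/2$. The propensities are now constant along each path. Membership in $\mathcal M_g$ and the bounds (6) still hold, and only the length bound for the first path doubles. ∎

#### Upper bounds in Theorems 4.3 and 4.4

By Lemma A.3 and the quotient rule, $\theta=\theta_w(P;g)$ has influence function $\psi(g+\theta)/E[\omega]$ under the **RWO** rule. Since $|\mu-g-\theta|\le\Delta$, Theorem 4.2 gives $\Sigma_w\le\Lambda/E[\omega]\le\Lambda/I$. This proves Theorem 4.3.

For Theorem 4.4, note that $\lambda=\frac14\max\{(\Delta^2/B)^{1/3},\Delta^{1/2}N^{-1/4}\}\le1/4$. We bound the Hellinger modulus of continuity, in the sense of Donoho & Liu (1991). For $P,Q\in\mathcal M_g$ and $\delta=D(P,Q)/\sqrt I$, we claim that
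$$
|\theta_P-\theta_Q|\le C\big[\delta+\Delta\delta/\lambda+\min\{\delta\sqrt{\lambda B},\ \lambda\}\big], \tag{7}
$$
where $\theta_P=\theta_w(P;g)$. Since $|\theta_P|,|\theta_Q|\le2$, we may assume $0<\delta\le1/8$.

*Step 1: The weighted populations.* Let $p_h,p'_h$ be the probabilities of stratum $h$ under $P,Q$, and let $D_h$ be the distance between the two conditional laws. Then
$$
D(P,Q)^2=\sum_h\big(\sqrt{p_h}-\sqrt{p'_h}\big)^2+\sum_h\sqrt{p_hp'_h}\,D_h^2. \tag{8}
$$
By $\omega\le4$ and Lemma A.4,
$$
\big|\sqrt{p_h\omega_P}-\sqrt{p'_h\omega_Q}\big|\le2\big|\sqrt{p_h}-\sqrt{p'_h}\big|+4\sqrt{p_h\wedge p'_h}\,D_h/\lambda .
$$
By (8), the left side has Euclidean norm at most $5D(P,Q)/\lambda$. Put $\Omega=E_P[\omega_P]\ge I$ and $\nu_P(h)=p_h\omega_P(h)/\Omega$, and define $\nu_Q$ likewise. Normalizing gives $D(\nu_P,\nu_Q)\le10\delta/\lambda$, so $\|\nu_P-\nu_Q\|_1\le20\delta/\lambda$.

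Let $\nu(h)=(p_h\wedge p'_h)\omega_P(h)/\Omega$. Using $(p_h-p'_h)_+\le2\sqrt{p_h}\,|\sqrt{p_h}-\sqrt{p'_h}|$, Cauchy–Schwarz and $\omega_P\le4$, we get $\|\nu_P-\nu\|_1\le4\delta$. In particular, $\nu$ has mass at least $1/2$.

The residual $\mu_P-g-\theta_P$ is bounded by $\Delta$ and has $\nu_P$-mean zero. The analogous statement holds for $Q$. Summing the difference of the two residuals against $\nu$ gives
$$
\tfrac12|\theta_P-\theta_Q|\le\sum_h\nu(h)|\mu_P(h)-\mu_Q(h)|+\Delta(8\delta+20\delta/\lambda). \tag{9}
$$

*Step 2: The CATEs.* Apply Lemma A.4 with $u=x\,\omega_P(h)$, where $x>0$. By Lemma A.2,
$$
\sum_cF_u^c(P)\le uV\le x(2+8\lambda B).
$$
Also $u\le xv$ and $F_{xv}^c\le\max(1,x/\lambda)F_{\lambda v}^c$, so $\sum_cF_u^c(P)\le2(x+\lambda)$. By (8), the sum in (9) is at most
$$
4\min\{x(2+8\lambda B),\ 2(x+\lambda)\}+80\delta^2/x .
$$
The choices $x=\delta$ and, for finite $B$, $x=\delta/\sqrt{1+\lambda B}$ prove (7).

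*Step 3: The estimator.* Let $P_n$ be the empirical law. Choose $\hat Q\in\mathcal M_g$ that minimizes $D(P_n,\cdot)$ up to $n^{-1/2}$, and set $\hat\theta=\theta_{\hat Q}$. We have $D(P,\hat Q)\le2D(P,P_n)+n^{-1/2}$ and
$$
E[D(P,P_n)^2]\le\sum_{z:P(z)>0}\frac{\operatorname{Var}(P_n(z))}{P(z)}\le\frac Kn .
$$
Thus $E[\delta^2]\le10K/N$, and (7) gives
$$
E[(\hat\theta-\theta_P)^2]\le\frac{CK}{N}\Big[1+\frac{\Delta^2}{\lambda^2}+\min\{\lambda B,\ \lambda^2N\}\Big].
$$
Here $\Delta^2/\lambda^2=16\kappa$. If $\kappa=(\Delta B)^{2/3}$, then $\lambda B=\kappa/4$. If $\kappa=\Delta\sqrt N$, then $\lambda^2N=\kappa/16$. In both cases, the risk is at most $CK(1+\kappa)/N$. ∎
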